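\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Convergence Rates for Empirical Measures of Contractive Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of Riekert's bound on the expected distance between the empirical measure of a contractive Markov chain on $\R^d$ and its invariant measure. The distance is dual to the class $C^s$, and $s=1$ gives the $1$-Wasserstein distance. In place of Fourier approximation we use Taylor's formula along rays, H\"older's inequality and a geometric series. The proof also gives a stronger result, since it removes the logarithmic losses of the original bound.
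\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60B10, 60J05, 65C05

\noindent\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Wasserstein Distance, Sobolev Representation

\section{Introduction and main results}

\subsection{Empirical measures}

The invariant distribution $\mu$ of a Markov chain $(X_i)_{i\ge0}$ in $\R^d$ can be estimated from a single trajectory by
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}.
\]
We measure the error by the worst case over a class $S$ of test functions,
\[
d_S(\lambda,\mu)=\sup\nolimits_{f\in S}|\lambda(f)-\mu(f)|.
\]
The $1$-Lipschitz functions give the Wasserstein distance $W_1$. This is a complete metric on the set $\cP_1$ of probability measures on $\R^d$ with finite first moment. By the Kantorovich--Rubinstein theorem, any $\lambda,\mu\in\cP_1$ admit a coupling $Z\sim\lambda$, $Y\sim\mu$ with $\E|Z-Y|=W_1(\lambda,\mu)$ (see Villani~\cite[Chapters 4--6]{Villani}).

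For independent samples the size of $\E W_1(\mu_n,\mu)$ is well understood \cite{Dudley,AKT,FG}. Boissard \& Le Gouic~\cite{BLG} and Fournier \& Guillin~\cite{FG} treat Markov chains under $L^2$ decay assumptions, provided the initial law has a density with respect to $\mu$. Kloeckner~\cite{Kloeckner} used Fourier series to handle chains on a bounded set that contract $W_1$, with any initial law. Riekert~\cite{Riekert} extended this result and its proof to $\R^d$ under a moment condition. More recent work in continuous time uses dyadic partitions. Under $W_1$-contraction it either gives smaller exponents \cite{SWWZ} or requires a strong Feller property \cite{PP}. This note proves Riekert's theorem by a different and shorter route.

\subsection{Contractive Markov chains}

Write $P$ for the transition kernel and $\lambda P^t$ for the law after $t$ steps of the chain started from $\lambda$. Our two assumptions are those of \cite{Riekert}.

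\begin{assumption}\label{ass:contr}
The measures $P^t(x,\cdot)$ belong to $\cP_1$, and for some $D\ge1$ and $\kappa\in(0,1)$,
\[
W_1(P^t(x,\cdot),P^t(y,\cdot))\le D\kappa^t|x-y|\qquad(t\in\N,\ x,y\in\R^d).
\]
\end{assumption}

In other words, $P^t$ maps $1$-Lipschitz functions to $D\kappa^t$-Lipschitz functions. Integrating such functions against $\lambda-\lambda'$ gives the standard estimate
\begin{equation}\label{eq:contr}
W_1(\lambda P^t,\lambda'P^t)\le D\kappa^tW_1(\lambda,\lambda')\qquad(t\ge0,\ \lambda,\lambda'\in\cP_1).
\end{equation}
A power of $P$ is thus a strict contraction of $\cP_1$, and $P$ has exactly one invariant measure $\mu\in\cP_1$.

\subsection{Rate of convergence in expectation}

For $s\in\N$, let $C^s_1$ consist of the $(s-1)$-times continuously differentiable $f\colon\R^d\to\R$ with
\[
\max_{1\le|\alpha|\le s-1}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=s-1}\operatorname{Lip}(\partial^\alpha f)\le1 .
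\]
The first term is absent when $s=1$, so $d_{C^1_1}=W_1$.

\begin{assumption}\label{ass:mom}
We have $\E\Phi(|X_i|)\le1$ for all $i\ge0$, where $\Phi\colon[0,\infty)\to[0,\infty]$ is convex, non-decreasing and left-continuous, $\Phi(0)=0$, and $\Phi(t)/t\to\infty$ as $t\to\infty$.
\end{assumption}

The symbol $\lesssim$ hides a constant that depends only on $d$, $s$, $D$ and $\Phi$. We use the conventions $R/0=\infty$ and $R/\infty=0$. The rate proved here and the rate in \cite{Kloeckner,Riekert} are, respectively,
\[
\gamma_{d,r}(N)=
\begin{cases}
N^{-r/d}, & d>2r,\\
N^{-1/2}\sqrt{\log N}, & d=2r,\\
N^{-1/2}, & d<2r,
\end{cases}
\qquad
\Gamma_{d,r}(N)=
\begin{cases}
N^{-r/d}(\log N)^{d-2r+r/d}, & d>2r,\\
N^{-1/2}\log N, & d=2r,\\
N^{-1/2}(\log N)^{d/(2r+1)}, & d<2r.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:contr} and~\ref{ass:mom} hold. For every $r\in\{1,\dots,s\}$ and every $n$ with $n':=(1-\kappa)n\ge3$,
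\[
\E\,d_{C^s_1}(\mu_n,\mu)\lesssim\inf_{R\ge1}\Bigl[R^r\gamma_{d,r}(n')+\frac{R}{\Phi(R)}\Bigr].
\]
\end{theorem}

The main result of Riekert~\cite[Theorem 1.2]{Riekert} is this inequality for large $n$, with $\Gamma_{d,r}$ in place of $\gamma_{d,r}$. It follows at once, because $\gamma_{d,r}(N)\le\Gamma_{d,r}(N)$ for $N\ge3$. Its special cases improve accordingly.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, put $\gamma=\gamma_{d,r}(n')$.
\begin{enumerate}[(i)]
\item For $\Phi(t)=t^q$ with $q>1$, we have $\E\,d_{C^s_1}(\mu_n,\mu)\lesssim\gamma^{(q-1)/(q+r-1)}$.
\item For $\Phi(t)=e^{\beta t}-1$ with $\beta>0$, we have $\E\,d_{C^s_1}(\mu_n,\mu)\lesssim(\log n')^r\gamma$.
\item If $\Phi(R_0)=\infty$ for some $R_0\ge1$, so that the chain is bounded, then $\E\,d_{C^s_1}(\mu_n,\mu)\lesssim\gamma$.
\end{enumerate}
\end{corollary}

These follow from the choices $R=\gamma^{-1/(q+r-1)}$, $R=\max(1,\beta^{-1})\log n'$ and $R=R_0$. For $s=1$ the order in (iii) is optimal, since it is attained by independent uniform points in a cube \cite{Dudley,AKT}.

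The idea of the proof is to attach to each $\lambda\in\cP_1$ an explicit function $U_\lambda\in L^2$, affine in $\lambda$, such that
\[
d_G(\lambda,\mu)\lesssim\gamma+\|U_\lambda\|
\qquad\text{and}\qquad
\|U_\lambda\|\lesssim\sqrt{n'}\,\gamma\,W_1(\lambda,\mu)^{1/6}.
\]
Here $G$ is a class of compactly supported test functions. The first inequality reduces the problem to the average $U_{\mu_n}$ of $n$ random vectors in a Hilbert space. The second shows that their correlations decay geometrically, so that averaging cancels the factor $\sqrt{n'}$.

This replaces several parts of the argument in \cite{Riekert}. We need no theorem on uniform approximation by multiple Fourier series, no covariance estimates in H\"older spaces with an exponent depending on $n$, and no Orlicz duality. There is also no separate optimization for the three regimes, which come from the single integral \eqref{eq:L2}.

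Most ingredients have a history. The truncation at radius $R$ is Riekert's. Bounding the supremum by a quadratic expression free of $f$, and giving up Lipschitz for H\"older continuity, are features of Kloeckner's proof. He also suggested that a different decomposition could improve the logarithms. Formula \eqref{eq:sobolev} is Sobolev's integral representation \cite[\S1.1.10]{Mazya}. For $r=1$ its kernel is the Newtonian field, and regularized fields were used to bound transport distances in \cite{AST,CHM}. Bobkov \& Ledoux~\cite{BL1,BL2} give Fourier versions of that method, including for smoother test functions. The quantity $\|U_\lambda\|$ is a maximum mean discrepancy \cite{Gretton}, and such distances are studied for Markov chains in \cite{KBVR}.

What we believe to be new is the weight \eqref{eq:weight} and the resulting Lemma~\ref{lem:upper}. The lemma is related to a device of Dedecker \& Prieur~\cite{DP}, who pass from couplings to irregular test functions when the marginal law is regular. With the weight, no regularity of $\mu$ is needed.

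\begin{remark}
For $d<2r$, the last estimate in the proof in \cite{Riekert} contains a term of order $\sqrt{\log n'/n'}$. This exceeds $\Gamma_{d,r}(n')$ when $d\le r$. Theorem~\ref{thm:main} establishes the stated bound in that range too.
\end{remark}

\section{Proofs}

Both assumptions are in force throughout. We may suppose that $r\le d$, since for $r>d$ we have $\gamma_{d,r}=\gamma_{d,d}$ and $R^r\ge R^d$.

Assumption~\ref{ass:mom} enters only through the tail bound
\begin{equation}\label{eq:tail}
\int_{|x|>R}|x|\,\lambda(\dx x)\le\frac{R}{\Phi(R)}\qquad(R\ge1),
\end{equation}
where $\lambda$ is $\mu$ or the law of some $X_i$. For the law of $X_i$ it holds because $\Phi(t)/t$ is non-decreasing. (If $\Phi(R)=\infty$, then $|X_i|<R$ almost surely.) In particular these laws lie in $\cP_1$, so by \eqref{eq:contr} they converge weakly to $\mu$. The bound passes to $\mu$ because $|x|\mathbf 1_{|x|>R}$ is nonnegative and lower semicontinuous. Applying \eqref{eq:tail} with one fixed $R$ such that $\Phi(R)>0$, we get
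\begin{equation}\label{eq:first}
\E W_1(\delta_{X_i},\mu)\le\E|X_i|+\int|x|\,\mu(\dx x)\lesssim1 .
\end{equation}

\subsection{Upper bound for compactly supported test functions}

For $z\in\R^d$ and smooth $g$, regard $z^{\otimes r}=(z_{i_1}\cdots z_{i_r})$ and $\nabla^rg=(\partial_{i_1}\cdots\partial_{i_r}g)$ as vectors in the Euclidean space $\R^{d^r}$. Then $|z^{\otimes r}|=|z|^r$. Let $B=\{y\in\R^d:|y|\le2\}$, and let $G$ be the class of smooth $g\colon\R^d\to\R$ with support in $B$ and $|\nabla^rg|\le1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(B,\dx y)$, for scalar or vector-valued functions.

Put $\gamma=\gamma_{d,r}(n')$ and $\eps=(n')^{-1/d}$, so that $\eps<1$ and $\eps^r\le\gamma$. Define
\[
K(z)=\frac{z^{\otimes r}}{\max(|z|,\eps)^d}.
\]
This kernel is continuous and $|K(z)|\le\max(|z|,\eps)^{r-d}$. Since $r\le d$, it is bounded, and $|K|\le1$ outside the unit ball. Hence, for every $x\in\R^d$,
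\begin{equation}\label{eq:L2}
\int_B|K(x-y)|^2\,\dx y\lesssim1+\eps^{2r-d}+\int_\eps^1t^{2r-d-1}\,\dx t\lesssim n'\gamma^2 .
\end{equation}
Indeed, the middle expression is of order $(n')^{1-2r/d}$ if $d>2r$, of order $\log n'$ if $d=2r$, and of order $1$ if $d<2r$.

The function $K(\cdot-y)$ varies rapidly only near $y$. We measure how much mass $\mu$ places there by the weight
\begin{equation}\label{eq:weight}
w(y)=\Bigl(\int|x-y|^{-1/2}\,\mu(\dx x)\Bigr)^{1/3}\in(0,\infty].
\end{equation}
We have $\int_B|x-y|^{-1/2}\,\dx y\lesssim1$ uniformly in $x$, so Fubini's theorem gives $\int_Bw^3\lesssim1$. Thus $w$ is finite almost everywhere on $B$, and $\|w\|\lesssim1$. For $\lambda\in\cP_1$ set
\[
U_\lambda(y)=\frac1{w(y)}\int K(x-y)\,(\lambda-\mu)(\dx x),\qquad y\in B.
\]

\begin{lemma}\label{lem:lower}
Every $\lambda\in\cP_1$ satisfies $d_G(\lambda,\mu)\lesssim\gamma+\|U_\lambda\|$.
\end{lemma}

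\begin{proof}
Let $g\in G$ and $x\in\R^d$, and let $\theta$ be a unit vector. Taylor's formula for the compactly supported function $t\mapsto g(x-t\theta)$ reads
\[
g(x)=\frac1{(r-1)!}\int_0^\infty t^{r-1}\,\nabla^rg(x-t\theta)\cdot\theta^{\otimes r}\,\dx t .
\]
Average over $\theta$ and use the polar coordinates $y=x-t\theta$. With a constant $c=c(d,r)$, this gives
\begin{equation}\label{eq:sobolev}
g(x)=c\int_B\nabla^rg(y)\cdot\frac{(x-y)^{\otimes r}}{|x-y|^d}\,\dx y .
\end{equation}
Replacing the fraction by $K(x-y)$ changes the integral by at most $\int_{|z|<\eps}|z|^{r-d}\,\dx z\lesssim\eps^r$, uniformly in $x$. We now integrate against $\lambda-\mu$ and apply the Cauchy--Schwarz inequality:
\[
|\lambda(g)-\mu(g)|\lesssim\eps^r+\int_Bw(y)|U_\lambda(y)|\,\dx y\lesssim\gamma+\|U_\lambda\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Every $\lambda\in\cP_1$ satisfies $\|U_\lambda\|\lesssim\sqrt{n'}\,\gamma\,W_1(\lambda,\mu)^{1/6}$.
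\end{lemma}

\begin{proof}
For $z\ne0$ and any $z'$ we have
\begin{equation}\label{eq:incr}
|K(z')-K(z)|\lesssim\bigl(|K(z')|+|K(z)|\bigr)\Bigl(\frac{|z'-z|}{|z|}\Bigr)^{1/6}.
\end{equation}
If $|z'-z|\ge|z|/2$, this is the triangle inequality. Otherwise $|z|/2\le|\zeta|\le2|z|$ for all $\zeta$ on the segment from $z$ to $z'$. Apart from the at most two points with $|\zeta|=\eps$, differentiation gives
\[
|\nabla K(\zeta)|\lesssim\frac{|\zeta|^{r-1}}{\max(|\zeta|,\eps)^d}\lesssim\frac{|K(z)|}{|z|}.
\]
So $|K(z')-K(z)|\lesssim|K(z)|\,|z'-z|/|z|$, and \eqref{eq:incr} follows because $|z'-z|/|z|<1$.

Choose $Z\sim\lambda$ and $Y\sim\mu$ with $\E|Z-Y|=W_1(\lambda,\mu)$, and put $M_y=|K(Z-y)|+|K(Y-y)|$. If $w(y)<\infty$, then $Y\ne y$ almost surely. By \eqref{eq:incr} and H\"older's inequality with exponents $2$, $6$ and $3$,
\begin{align*}
w(y)|U_\lambda(y)|&=\bigl|\E[K(Z-y)-K(Y-y)]\bigr|\\
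&\lesssim\E\bigl[M_y\,|Z-Y|^{1/6}\,|Y-y|^{-1/6}\bigr]
\le(\E M_y^2)^{1/2}\,W_1(\lambda,\mu)^{1/6}\,w(y).
\end{align*}
Cancel $w(y)$, square, and integrate over $B$. The claim follows, since $\int_B\E M_y^2\,\dx y\lesssim n'\gamma^2$ by \eqref{eq:L2}.
\end{proof}

Neither lemma involves the dynamics. The chain enters through one second moment computation.

\begin{lemma}\label{lem:chain}
If $n'\ge3$, then $\E\,d_G(\mu_n,\mu)\lesssim\gamma$.
\end{lemma}

\begin{proof}
Let $\xi_i=U_{\delta_{X_i}}$, so that $U_{\mu_n}=\frac1n\sum_{i=1}^n\xi_i$. Lemma~\ref{lem:upper} and \eqref{eq:first} show that $\E\|\xi_i\|^2<\infty$. For $t\ge0$ the Markov property gives $\E[\xi_{i+t}\mid X_i]=U_{\delta_{X_i}P^t}$. We apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:upper}, followed by \eqref{eq:contr} with $\lambda'=\mu$ and by \eqref{eq:first}:
\[
\E\langle\xi_i,\xi_{i+t}\rangle
=\E\bigl\langle U_{\delta_{X_i}},U_{\delta_{X_i}P^t}\bigr\rangle
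\lesssim n'\gamma^2\kappa^{t/6}\,\E\bigl[W_1(\delta_{X_i},\mu)^{1/3}\bigr]
\lesssim n'\gamma^2\kappa^{t/6}.
\]
Since $1-\kappa\le6(1-\kappa^{1/6})$, summation yields
\[
\E\|U_{\mu_n}\|^2=\frac1{n^2}\sum_{i,j=1}^n\E\langle\xi_i,\xi_j\rangle
\lesssim\frac{n'\gamma^2}{n(1-\kappa^{1/6})}\le6\gamma^2 .
\]
Hence $\E\|U_{\mu_n}\|\lesssim\gamma$, and Lemma~\ref{lem:lower} with $\lambda=\mu_n$ gives the result.
\end{proof}

\subsection{Upper bound for general test functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $f\in C^s_1$ is Lipschitz, so it is the uniform limit of its mollifications. Moreover, adding a constant to $f$ does not change $\mu_n(f)-\mu(f)$. It therefore suffices to consider smooth $f$ with $f(0)=0$ whose partial derivatives of orders $1,\dots,r$ are bounded by $1$. Such an $f$ satisfies $|f(x)|\le\sqrt d\,|x|$.

Fix a smooth $\chi\colon\R^d\to[0,1]$ that is supported in $B$ and equals $1$ on the unit ball. For $R\ge1$ put $g(x)=\chi(x)f(Rx)$. On $B$ the function $f(R\,\cdot)$ is bounded by $2\sqrt d\,R$, and its partial derivatives of orders $1,\dots,r$ are bounded by $R^r$. The Leibniz rule gives $|\nabla^rg|\lesssim R^r$. Also,
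\[
|f(x)-g(x/R)|\le\sqrt d\,|x|\,\mathbf 1_{|x|>R}.
\]
Writing $\mu_n^R$ and $\mu^R$ for the images of $\mu_n$ and $\mu$ under $x\mapsto x/R$, we conclude that
\[
d_{C^s_1}(\mu_n,\mu)\lesssim R^r\,d_G(\mu_n^R,\mu^R)+\int_{|x|>R}|x|\,(\mu_n+\mu)(\dx x).
\]
Now $\mu_n^R$ and $\mu^R$ are the empirical and invariant measures of the chain $(X_i/R)_{i\ge0}$. This chain satisfies both assumptions with the same $D$, $\kappa$ and $\Phi$. By Lemma~\ref{lem:chain} applied to it, the first term has expectation $\lesssim R^r\gamma$. By \eqref{eq:tail}, the second has expectation at most $2R/\Phi(R)$. Taking the infimum over $R\ge1$ proves the theorem.
\end{proof}

\end{document}
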